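\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hq}{\widehat q}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\toP}{\xrightarrow{P}}

\title{A sharp annealing threshold and minimax rates\\ for variational modal estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
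The GERVE method of Le Minh, Arbel, Forbes and Nguyen estimates the modes of a density $p$ on $\R^d$ by maximizing an entropy-regularized sample average over Gaussian mixtures. Concentration on the modes is known for the population objective only, and the sampling theory is limited to a fixed temperature. We study the estimator itself when the temperature $\omega$ and the covariance floor $s^2$ vanish as the sample size $N$ grows. Convergence to the Gibbs measure requires $N\omega^{2+d/2}\to\infty$. Given this, it holds when $N\omega^2s^d\max\{1,\log(\omega^{d/2}/s^d)\}$ stays above $2(4\pi)^{-d/2}\max p$ by a fixed margin, and every component collapses when it stays below by a fixed margin. For bootstrap refits the threshold is exactly twice as large. Above the threshold, for every smoothness $\beta>2$, the peaks of a fit with a fixed, sufficiently large number of components attain the minimax rate $N^{-(\beta-1)/(2\beta+d)}$ at a suitable temperature. We also prove a central limit theorem and bootstrap validity for the true modes, for any fixed number of redundant components.

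\section{Introduction}

The modes of a density summarize where a population concentrates. A method that estimates them from a sample should converge to them, at a known speed and with confidence regions that cover them. We establish these properties for a recent variational method, and we determine the tunings for which it converges.

Two lines of earlier work are relevant. The first is nonparametric. Kernel mode estimators are asymptotically normal \citep{parzen,romanoB,mokkadem}, and bootstrap inference for them is studied by \citet{romanoA} and \citet{genovese}. If the density is $\beta$-H\"older near a nondegenerate mode, the minimax rate is $N^{-(\beta-1)/(2\beta+d)}$ \citep{tsybakov}; see also \citet{klemela} and \citet{arias}. The second line is variational. Low-temperature Gibbs measures concentrate on the global maxima of their potential \citep{hwang}. \citet{lu} identify the limit of their best approximation by one Gaussian per mode, and \citet{katsevich} quantify the accuracy of a single Gaussian. Annealed algorithms are studied by \citet{nva} and \citet{fogliani}. In this second line the potential is known.

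\citet{gerve} connect the two by using the unknown density as the potential. Let $X_1,\dots,X_N$ be i.i.d.\ with density $p$, which vanishes outside a compact set $\cS\subset\R^d$. The Gibbs measure at temperature $\omega>0$ is
\[
g_\omega=Z_\omega^{-1}e^{p/\omega}\,\mathbf 1_{\cS},\qquad Z_\omega=\int_\cS e^{p/\omega}.
\]
Among densities on $\cS$, it maximizes $\mathcal L_\omega(q)=\int pq+\omega\mathcal H_\cS(q)$, where $\mathcal H_\cS(q)=-\int_\cS q\log q$. Their estimator, GERVE, is the Gaussian mixture that maximizes
\begin{equation}\label{eq:obj}
\hL(q)=\frac1N\sum_{n=1}^Nq(X_n)+\omega\mathcal H_\cS(q).
\end{equation}
Their Theorem~2.1 shows that the \emph{population} maximizer concentrates on the global modes as $\omega\to0$. Their Theorem~3.1 and their bootstrap results concern the \emph{empirical} maximizer at \emph{fixed} $\omega$, assuming a unique population maximizer with a nonsingular Hessian. These results give no temperature schedule along which the estimator converges to the modes, and no rate. The confidence regions cover the component means of a variational optimum, which in general differ from the modes. The authors list as open the behavior of empirical maximizers and of the bootstrap under annealing, and the correspondence between components and modes.

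This paper makes three contributions.
\begin{enumerate}
\item \textit{A concentration theorem for the estimator, with a sharp threshold.}
We prove the conclusions of the population theorem for the empirical maximizer, and we identify the limit of every component. The condition on the sample size, temperature and covariance floor is sharp, including its constant.
\item \textit{Minimax rates at every smoothness.}
With a fixed number of components, the peaks of the fitted mixture attain the minimax rate for any $\beta>2$, with no logarithmic loss. In contrast, the merged component means are limited to the rate $N^{-2/(d+6)}$ unless an explicit bias vector vanishes.
\item \textit{Inference for the true modes with overcomplete mixtures.}
The merged means satisfy a central limit theorem that does not depend on the number of components, and the bootstrap reproduces it. No uniqueness or Hessian condition on the variational problem is needed. Bootstrap refits have their own sharp threshold, which is twice that of the original fit.
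\end{enumerate}

The proofs adapt several known ideas. The threshold comes from a competition between noise and entropy, as in the random energy model \citep{derrida}, which \citet{biroli} apply to high-dimensional kernel estimates. Our upper bound on the noise is a PAC-Bayesian argument \citep{catoni}. High-order approximation by positive Gaussian mixtures appears in \citet{kruijer}, and approximation through Gauss quadrature in \citet{ma}. The scaling that treats a covariance perturbation as a squared mean perturbation comes from the theory of overfitted mixtures \citep{ho}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:pop} states the assumptions. Section~\ref{sec:main} gives the threshold (Thm.~\ref{thm:main}) and the rates (Thm.~\ref{thm:rate}). Section~\ref{sec:boot} treats inference (Thms.~\ref{thm:clt} and~\ref{thm:boot}), and Section~\ref{sec:concl} discusses limitations. The Supplementary Material contains all proofs.

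\medskip\noindent\textbf{Notation.}
We write $P$ for the law of $X_1$, $P_N$ for the empirical measure, and $Qf=\int f\,dQ$. The restriction of a density $q$ to a set $B$, renormalized, is $q^B$. The density of $\mathcal N(\mu,\Sigma)$ is $\phi_{\mu,\Sigma}$, and $\phi=\phi_{0,\Id}$. The total variation distance $\TV$ takes values in $[0,1]$. Norms are Euclidean for vectors and spectral for matrices.

\section{Population formulation and assumptions}\label{sec:pop}

Smoothness is needed only at the global modes $x_1^\star,\dots,x_I^\star$.

\begin{assumption}[Density class]\label{as:p}
Fix $\beta>2$, $I\ge1$ and $r_0,\kappa,L>0$. The density $p$ belongs to the class $\mathcal P_\beta$ defined as follows. It vanishes outside $\cS$, its supremum $p^\star$ is at most $L$, and there are disjoint balls $U_i=B(x_i^\star,r_0)\subset\cS$, $i\le I$, such that:
\begin{enumerate}
\item[(A1)] $p(x)\le p^\star-\kappa\min\{\varrho(x),r_0\}^2$ on $\R^d$, where $\varrho(x)=\min_i\|x-x_i^\star\|$.
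\item[(A2)] For $\|z\|<r_0$,
\[
\bigl|p(x_i^\star+z)-p^\star+\tfrac12z^TH_iz-\Gamma_i(z)\bigr|\le L\|z\|^\beta .
\]
Here $H_i\preceq L\Id$ is symmetric, and $\Gamma_i$ is a polynomial with coefficients bounded by $L$ whose monomials have degrees in $[3,\beta)$.
\end{enumerate}
\end{assumption}

These conditions imply $H_i\succeq2\kappa\Id$. The population theorem of \citet{gerve} assumes a $\mathcal C^3$ function with finitely many global modes, all interior and nondegenerate. Every such density lies in a class $\mathcal P_3$. That theorem states that the best truncated mixture $q_\omega^\star$ with $K\ge I$ components satisfies $\KL(q_\omega^\star\|g_\omega)\to0$. As a consequence, its mass on $U_i$ tends to
\[
c_i=\frac{(\det H_i)^{-1/2}}{\sum_j(\det H_j)^{-1/2}},
\]
and its conditional law on $U_i$ has mean $x_i^\star+o(1)$ and covariance $o(1)$.

We use the parameter set on which \citet{gerve} define their estimator, and we let its covariance floor depend on $N$. A mixture $q=\sum_{k=1}^K\pi_k\phi_{\mu_k,\Sigma_k}$ is \emph{admissible} if
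\[
\|\mu_k\|_\infty\le\mu_{\max},\qquad s^2\Id\preceq\Sigma_k\preceq\sigma_{\max}^2\Id,\qquad|\log(\pi_k/\pi_l)|\le v_{\max}.
\]
Without a floor, a component that shrinks onto an observation would make \eqref{eq:obj} unbounded.

\begin{assumption}[Tuning]\label{as:t}
The constants $K\ge I$, $\mu_{\max}$, $\sigma_{\max}$ and $v_{\max}$ are fixed, with $\cS\subset[-\mu_{\max},\mu_{\max}]^d$ and $v_{\max}\ge v_0:=1+\log K+\frac d2\log\frac L{2\kappa}$. The sequences $\omega=\omega_N$ and $s=s_N$ satisfy
\[
\omega\to0,\qquad s^2\le\omega/(2L),\qquad\omega\log(1/s)\to0.
\]
\end{assumption}

The bounds on $v_{\max}$ and $s^2$ make the Laplace approximation of $g_\omega$ admissible. The last condition holds whenever $\omega$ and $s$ decay polynomially in $N$. Assumptions~\ref{as:p} and~\ref{as:t} are in force throughout.

\section{Sample-based mode estimation under annealing}\label{sec:main}

Let $\hq=\sum_k\widehat\pi_k\phi_{\widehat\mu_k,\widehat\Sigma_k}$ be any measurable choice of admissible maximizer of \eqref{eq:obj}. A maximizer exists by compactness, and it need not be unique.

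\subsection{Concentration and collapse}

Define
\[
A_N=N\omega^{2+d/2},\qquad
\ell_N=\max\Bigl\{1,\log\frac{\omega^{d/2}}{s^d}\Bigr\},\qquad
T_N=N\omega^2s^d\ell_N,\qquad
T_\star=\frac{2p^\star}{(4\pi)^{d/2}}.
\]

\begin{theorem}[Sharp threshold for concentration of empirical maximizers]\label{thm:main}
As $N\to\infty$:
\begin{enumerate}
\item[(i)] If $A_N\to\infty$ and $\liminf T_N>T_\star$, then $\hq(\cS)\toP1$ and $\KL(\hq^{\,\cS}\|g_\omega)\toP0$. Moreover, let $\mathcal C_i$ be the set of components whose mean is nearest to $x_i^\star$. For every $i$,
\begin{equation}\label{eq:comp}
\Bigl|\sum_{k\in\mathcal C_i}\widehat\pi_k-c_i\Bigr|
+\max_{k\in\mathcal C_i}\Bigl\{\frac{\|\widehat\mu_k-x_i^\star\|}{\sqrt\omega}+\Bigl\|\frac{\widehat\Sigma_k}\omega-H_i^{-1}\Bigr\|\Bigr\}\toP0 .
\end{equation}
\item[(ii)] If $A_N\to\infty$ and $\limsup T_N<T_\star$, then every component collapses:
\[
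\max_k\det(\widehat\Sigma_k/\omega)\toP0,\qquad\TV(\hq,g_\omega)\toP1 .
\]
\item[(iii)] If $A_N\not\to\infty$, then $\TV(\hq,g_\omega)$ does not converge to zero in probability.
\end{enumerate}
\end{theorem}

Part (i) gives every conclusion of the population theorem for the estimator. By \eqref{eq:comp}, $\hq(U_i)\toP c_i$, and the chain rule then gives $\KL(\hq^{\,U_i}\|g_\omega^{U_i})\toP0$. The conditional mean and covariance take the sharper forms $x_i^\star+o_P(\sqrt\omega)$ and $\omega H_i^{-1}+o_P(\omega)$.

For example, take $\omega=N^{-a}$ and $s^2=N^{-b}$ with $0<a<b$. Then $\TV(\hq,g_\omega)\toP0$ if and only if $4a+db\le2$.

\begin{remark*}
The following heuristic explains the constant. Within distance $\sqrt\omega$ of a mode there are about $e^{\ell_N}$ separate positions for a component with covariance $s^2\Id$. At each position, $\hL/\omega$ carries noise of variance $T_\star\ell_N/(2T_N)$. The best position therefore gains about $\ell_N\sqrt{T_\star/T_N}$, while shrinking to the floor costs $\ell_N$ in entropy.
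\end{remark*}

\subsection{Rates of convergence}

We merge components by linking $k$ and $l$ whenever $\|\widehat\mu_k-\widehat\mu_l\|\le\sqrt\omega$. Under \eqref{eq:comp}, the linked groups are exactly $\mathcal C_1,\dots,\mathcal C_I$ with probability tending to one. The groups and their number can thus be computed from the data. For each group, put
\[
\hq_i=\sum_{k\in\mathcal C_i}\widehat\pi_k\phi_{\widehat\mu_k,\widehat\Sigma_k},\qquad
\widehat c_i=\sum_{k\in\mathcal C_i}\widehat\pi_k ,
\]
and define its \emph{merged mean}, its \emph{peak} and its \emph{curvature} by
\[
\widehat m_i=\frac1{\widehat c_i}\sum_{k\in\mathcal C_i}\widehat\pi_k\widehat\mu_k,\qquad
\widehat x_i\in\operatorname*{arg\,max}_x\hq_i(x),\qquad
\widehat H_i=-\omega\nabla^2\log\hq_i(\widehat x_i).
\]

For $\beta\le3$, set $K_\beta=1$ and $v_\beta=0$. For $\beta>3$, set $K_\beta=(4\lceil\beta\rceil-10)^d$, and let $v_\beta$ be the largest log-ratio of two weights in the tensor Gauss--Hermite rule with $K_\beta$ nodes.

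\begin{theorem}[Rates for the Gibbs measure, the modes and the curvatures]\label{thm:rate}
Assume the conditions of Theorem~\ref{thm:main}(i), with $K\ge IK_\beta$ and $v_{\max}\ge v_0+v_\beta$. Let $r_N=A_N^{-1/2}+\omega^{(\beta-2)/2}$. Then, for every $i$,
\[
\KL(\hq^{\,\cS}\|g_\omega)=O_P(r_N^2),\qquad
\|\widehat x_i-x_i^\star\|=O_P(\sqrt\omega\,r_N),\qquad
\|\widehat H_i-H_i\|=O_P(r_N).
\]
If $\omega\asymp s^2\asymp N^{-2/(2\beta+d)}$, the conditions of Theorem~\ref{thm:main}(i) hold and, uniformly over $p\in\mathcal P_\beta$,
\[
\|\widehat x_i-x_i^\star\|=O_P\bigl(N^{-\frac{\beta-1}{2\beta+d}}\bigr),\qquad
\|\widehat H_i-H_i\|=O_P\bigl(N^{-\frac{\beta-2}{2\beta+d}}\bigr).
\]
\end{theorem}

The rate for $\widehat x_i$ matches the minimax rate of \citet{tsybakov}. Kernel estimators reach it for $\beta>3$ by using kernels that take negative values. Here the objective is unchanged and all weights are positive. The reason is that $g_\omega$ has exactly the same modes as $p$, and the additional components fit its local shape to high order. Overcompleteness therefore reduces bias.

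\section{Bootstrap uncertainty quantification under annealing}\label{sec:boot}

\subsection{Bootstrap procedure}

We follow the scheme of \citet{gerve}, with the merging rule above. Draw $N$ observations with replacement from the sample, and let $P_N^*$ be their empirical measure. Let $\hq^{\,*}$ maximize \eqref{eq:obj} for this resample, with the same $\omega$ and $s$. Merge its components, and let $\widehat m_i^*$ be the merged mean nearest to $\widehat m_i$. Let $\widehat\rho_{i,\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\widehat m_i^*-\widehat m_i\|$ given the sample, where $0<\alpha<1$.

\subsection{Statistical validity}

For $p$ of class $\mathcal C^3$ near its global modes, define
\[
a_N=\sqrt{N\omega^{1+d/2}},\qquad
b_i=\tfrac12H_i^{-1}\nabla\bigl\{\tr(H_i^{-1}\nabla^2p)\bigr\}(x_i^\star),\qquad
\Omega_i=\frac{p^\star\sqrt{\det H_i}}{2(4\pi)^{d/2}}\,H_i^{-1}.
\]

\begin{theorem}[Limit law of the merged means]\label{thm:clt}
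Assume the conditions of Theorem~\ref{thm:main}(i), and let $p$ be $\mathcal C^3$ near its global modes. For every fixed $K\ge I$,
\[
\widehat m_i=x_i^\star+\omega b_i+a_N^{-1}\zeta_{i,N}+o_P(\omega+a_N^{-1}),
\]
where $(\zeta_{i,N})_{i\le I}$ converges in distribution to $\bigotimes_i\mathcal N(0,\Omega_i)$.
\end{theorem}

If $b_i\neq0$, the error of $\widehat m_i$ has exact order $\omega+a_N^{-1}$, which is at least a constant times $N^{-2/(d+6)}$. The faster rates of Theorem~\ref{thm:rate} are then out of reach of the merged means, however smooth $p$ is.

\begin{theorem}[Bootstrap threshold and confidence regions]\label{thm:boot}
Assume $A_N\to\infty$.
\begin{enumerate}
\item[(i)] Parts (i) and (ii) of Theorem~\ref{thm:main} hold for $\hq^{\,*}$ with $T_\star$ replaced by $2T_\star$, under the joint law of the sample and the resample.
\item[(ii)] Suppose that $\liminf T_N>2T_\star$, that $p$ is $\mathcal C^3$ near its global modes, and that $N\omega^{3+d/2}=O(1)$. Then the conditional law of $\bigl(a_N(\widehat m_i^*-\widehat m_i)\bigr)_{i\le I}$ converges weakly to $\bigotimes_i\mathcal N(0,\Omega_i)$, in probability.
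\item[(iii)] If in addition $N\omega^{3+d/2}\to0$, then $\Pr(\|\widehat m_i-x_i^\star\|\le\widehat\rho_{i,\alpha})\to1-\alpha$.
\end{enumerate}
\end{theorem}

With $s^2\asymp\omega$, the bootstrap thus covers the true modes throughout the range $N^{-2/(d+4)}\ll\omega\ll N^{-2/(d+6)}$. If instead $T_N$ has a limit in $(T_\star,2T_\star)$, the original fit converges to the Gibbs measure while its bootstrap refits collapse.

\section{Conclusion}\label{sec:concl}

The population concentration theorem for GERVE extends to the estimator under a sharp condition on the sample size, the temperature and the covariance floor. With suitable tuning inside this region, the fitted peaks are minimax rate optimal, and the merged means yield valid confidence regions for the modes.

The results have three limitations. They concern global maximizers of the objective, and do not show that natural-gradient iterations find one. They use the bound on the log-odds of the weights that is part of the definition of GERVE. Finally, the optimal temperature depends on $\beta$, and we do not claim that $K_\beta$ is minimal. Data-driven temperatures and the critical case $T_N\to T_\star$ remain open.

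\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary material}

\section{Theory details}

\subsection{Notation and setup}

Throughout, $N$ is large, $h=\sqrt\omega$ and $\epsilon=A_N^{-1/2}$, so that $a_N^{-1}=h\epsilon$. The letters $c,C$ denote positive constants that depend neither on $N$ nor on the choice of $p\in\mathcal P_\beta$. Admissible weights are at least $\pi_0=e^{-v_{\max}}/K$. Assumption~\ref{as:t} gives $\omega\ell_N\to0$.

For an admissible component $\theta=(\mu,\Sigma)$, put
\[
R(\theta)=\frac{\varrho(\mu)^2+\tr\Sigma}\omega,\qquad u(\theta)=-\tfrac12\log\det(\Sigma/\omega).
\]
The arithmetic-geometric mean inequality and the covariance floor give
\begin{equation}\label{eq:amgm}
-\tfrac d2\log\{R(\theta)/d\}\le u(\theta)\le\ell_N .
\end{equation}
A sequence of mixtures is \emph{localized} if $R$ and $u$ are bounded above on its components. Each mean is then within $O(h)$ of a mode, and the eigenvalues of each covariance are of order $\omega$. Every mixture satisfies the identity
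\[
\mathcal L_\omega(q)=\omega\,q(\cS)\bigl\{\log Z_\omega-\KL(q^\cS\|g_\omega)-\log q(\cS)\bigr\}.
\]
Localized mixtures have $q(\cS)=1-O(e^{-c/\omega})$ and $\mathcal L_\omega(q)=O(1)$. For them,
\begin{equation}\label{eq:identity}
\mathcal L_\omega(q)/\omega=\log Z_\omega-\KL(q^\cS\|g_\omega)+O(e^{-c/\omega}).
\end{equation}

Near the $i$th mode we use the coordinates $y_i(x)=H_i^{1/2}(x-x_i^\star)/h$, and we write
\[
\cT_iF(x)=h^{-d}\sqrt{\det H_i}\;F(y_i(x)),\qquad\varphi_i=\cT_i\phi=\phi_{x_i^\star,\,\omega H_i^{-1}}.
\]
The map $\cT_i$ preserves the $L^1$ norm and sends Gaussian densities to Gaussian densities. We define $\widehat F_i$ by $\hq_i=\cT_i\widehat F_i$. Finally, let
\[
\|F\|_\sharp=\max_{|\alpha|\le d+2}\ \sup_y e^{3\|y\|^2/8}\,|\partial^\alpha F(y)|.
\]

\subsection{Published results used}

\begin{enumerate}
\item[(F1)] Let $\mathcal F$ be a pointwise measurable VC-subgraph class with a bounded envelope $F$. Let $\widetilde Q_N$ be the empirical measure of $N$ draws from a law $Q$, and let $\sigma^2\ge\sup_{f\in\mathcal F}Qf^2$. With $\Lambda=\log(e+QF^2/\sigma^2)$,
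\[
\E\sup_{f\in\mathcal F}|(\widetilde Q_N-Q)f|\le C\bigl\{\sigma\sqrt{\Lambda/N}+\|F\|_\infty\Lambda/N\bigr\},
\]
where $C$ depends only on the VC index. This is \citet[Cor.~5.1]{cck}, applied with variance bound $\min(\sigma^2,QF^2)$, together with \citet[Thm.~2.6.7]{vw}. Gaussian densities form a VC-subgraph class, since they are exponentials of quadratic polynomials \citep[Lems.~2.6.15 and~2.6.18]{vw}.
\item[(F2)] Let $Y$ be a sum of independent centered variables bounded by $b$, with variance $\varsigma^2$. For every $\gamma>0$ there are $x_\gamma,\eta_\gamma>0$ such that $\Pr(Y>x\varsigma)\ge e^{-(1+\gamma)x^2/2}$ whenever $x\ge x_\gamma$ and $xb/\varsigma\le\eta_\gamma$. This is Kolmogorov's lower bound \citep[Lem.~8.1]{lt}.
\item[(F3)] Nondecreasing functions of two distinct coordinates of a multinomial vector have nonpositive covariance \citep{joag}.
\item[(F4)] Distinct Gaussian densities on $\R^d$ are linearly independent \citep{ys}.
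\end{enumerate}

\subsection{A high-order competitor mixture}

Let $\He_\alpha$ be the Hermite polynomials, so that $\phi\He_\alpha=(-\partial)^\alpha\phi$. For a vector $m$ and a symmetric matrix $V$, define polynomials $\mathsf M_\alpha(m,V)$ by
\[
\exp\bigl(m^T\xi+\tfrac12\xi^TV\xi\bigr)=\sum_\alpha\mathsf M_\alpha(m,V)\,\xi^\alpha/\alpha!\,.
\]
Then $\mathsf M_\alpha(tm,t^2V)=t^{|\alpha|}\mathsf M_\alpha(m,V)$ and $\mathsf M_\alpha(z,-\Id)=\He_\alpha(z)$.

\begin{lemma}[Hermite expansion]\label{lem:hermite}
Let $(m,V)$ range over a bounded set. There is $t_0>0$ such that, for every integer $r\ge0$ and every $t\in[0,t_0]$,
\[
\phi_{tm,\Id+t^2V}=\phi\sum_{|\alpha|\le r}t^{|\alpha|}\mathsf M_\alpha(m,V)\frac{\He_\alpha}{\alpha!}+\mathcal R,\qquad\|\mathcal R\|_\sharp\le C_rt^{r+1}.
\]
Moreover, $|\mathcal R(y)|\le C_rt^{r+1}(1+\|y\|)^{C_r}\phi(y)$ when $t\|y\|\le1$.
\end{lemma}

\begin{proof}
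Apply Taylor's formula in $t$. The coefficients are read from the Fourier transform $e^{-\|\xi\|^2/2}\exp(\mathrm itm^T\xi-t^2\xi^TV\xi/2)$. Every derivative of $\phi_{tm,\Id+t^2V}(y)$ in $(t,y)$ is this density times a polynomial in $y$ with bounded coefficients. For small $t_0$ the density is at most $Ce^{-7\|y\|^2/16}$. When $t\|y\|\le1$ it is at most $C\phi(y)$. These give the two bounds.
\end{proof}

\begin{lemma}[Competitor]\label{lem:comp}
The Laplace mixture $q^{\mathrm L}=\sum_ic_i\varphi_i$ is admissible, and $\KL((q^{\mathrm L})^\cS\|g_\omega)\to0$. If $K\ge IK_\beta$ and $v_{\max}\ge v_0+v_\beta$, there is an admissible mixture $q^\circ=\sum_i\cT_iF_i^\circ$ such that:
\begin{enumerate}
\item[(a)] each component of $F_i^\circ$ has the form $\phi_{m,\Id+V}$ with $\|m\|+\|V\|^{1/2}\le Ch^{1/4}$;
\item[(b)] $\nabla\log F_i^\circ(0)=O(h^{\beta-2})$ and $\nabla^2\log F_i^\circ(0)=-\Id+O(h^{\beta-2})$;
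\item[(c)] $\KL((q^\circ)^\cS\|g_\omega)\le Ch^{2(\beta-2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lceil\beta\rceil-3$, so that $n<\beta-2\le n+1$. Fix $i$ and write $y=y_i(x)$. By (A2), on $U_i$,
\[
\frac{p(x)-p^\star}\omega=-\frac{\|y\|^2}2+\sum_{j=3}^{n+2}h^{j-2}\tau_j(y)+O(h^{\beta-2}\|y\|^\beta),
\]
where $\tau_j$ is a homogeneous polynomial of degree $j$ with bounded coefficients. Let $E_i$ be the Taylor polynomial of order $n$, in the variable $h$, of $\exp(\sum_jh^{j-2}\tau_j)$. For $l\ge1$, its coefficient of $h^l$ contains only monomials in $y$ with degrees between $3$ and $3l$. On $B_i=\{x:\|y_i(x)\|\le\log(1/h)\}$ we have $E_i=1+o(1)$ uniformly, and
\begin{equation}\label{eq:edge}
(2\pi)^{-d/2}e^{(p(x)-p^\star)/\omega}=\phi(y)\bigl\{E_i(y)+O\bigl(h^{\beta-2}(1+\|y\|)^C\bigr)\bigr\}.
\end{equation}

\emph{Construction.} If $n=0$, put $F_i=\phi$. Otherwise, write $E_i=\sum_{|\alpha|\le3n}e_\alpha\He_\alpha$. The degree bounds give $e_0=1+O(h)$ and $e_\alpha=O(h^{|\alpha|/3})$. Let $(z_k,\lambda_k)$ be the nodes and positive weights of the tensor Gauss--Hermite rule for $\phi$ with $4n+2$ nodes per axis. It is exact up to degree $8n+3$. With $t=h^{1/4}$, put
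\[
w(z)=\sum_{|\alpha|\le3n}e_\alpha t^{-|\alpha|}\He_\alpha(z),\qquad
F_i=\sum_k\lambda_kw(z_k)\,\phi_{tz_k,(1-t^2)\Id}.
\]
The weights are positive because $w(z_k)=1+O(h^{1/12})$. For $|\alpha|\le4n+3$, exactness and orthogonality give
\[
t^{|\alpha|}\sum_k\lambda_kw(z_k)\He_\alpha(z_k)/\alpha!=e_\alpha,
\]
where $e_\alpha=0$ if $|\alpha|>3n$. Apply Lemma~\ref{lem:hermite} with $r=4n+3$, and note that $t^{r+1}=h^{n+1}\le h^{\beta-2}$. It shows that $\|F_i-\phi E_i\|_\sharp\le Ch^{\beta-2}$, and that on $B_i$ the function $F_i(y)$ also has the form of the right side of \eqref{eq:edge}.

Let $\bar q=\sum_i(\det H_i)^{-1/2}\cT_iF_i$ and $q^\circ=\bar q/\int\bar q$. Split one component into equal copies so that there are $K$ in total. The covariances are at least $(1-t^2)\omega H_i^{-1}\succeq s^2\Id$. The weight ratios are at most $(1+o(1))K(L/2\kappa)^{d/2}e^{v_\beta}$. Hence $q^\circ$ is admissible and (a) holds. Since $E_i-1$ has no monomial of degree below three, (b) holds.

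\emph{Divergence.} Put $\bar g=(2\pi\omega)^{-d/2}e^{(p-p^\star)/\omega}$ on $\cS$. The inequality $a\log(a/b)-a+b\ge0$, applied to the masses of $\bar q$ and $\bar g$ on $\cS$, gives
\[
\bar q(\cS)\,\KL((q^\circ)^\cS\|g_\omega)\le\int_\cS\Bigl(\bar q\log\frac{\bar q}{\bar g}-\bar q+\bar g\Bigr).
\]
On $B_i$, bound the integrand by $(\bar q-\bar g)^2/\bar g$. The terms of $\bar q$ from other modes are $O(e^{-c/\omega})$ there, so \eqref{eq:edge} bounds the integral over $B_i$ by $Ch^{2(\beta-2)}$. On $\cS\setminus\bigcup_iB_i$, the integrand is at most $C\bar q/\omega+\bar g$. By Gaussian tail bounds and (A1), both $\bar q$ and $\bar g$ give this set mass $O(e^{-c\log^2(1/h)})$, which is smaller than every power of $h$. Since $\bar q(\cS)\ge c$, this proves (c).

The same argument with $n=0$ and exponent $\min(\beta,3)$ proves the claim about $q^{\mathrm L}$.
\end{proof}

\subsection{Mode-component correspondence}

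\begin{lemma}[Identification of components]\label{lem:ident}
If random admissible mixtures $q_N$ satisfy $\TV(q_N,g_\omega)\toP0$, then their parameters satisfy \eqref{eq:comp}.
\end{lemma}

\begin{proof}
By the subsequence principle, it suffices to treat a deterministic sequence. Lemma~\ref{lem:comp} and Pinsker's inequality give $\TV(q_N,q^{\mathrm L})\to0$. Hence each component $\theta=(\mu,\Sigma)$ satisfies $\pi_0\phi_\theta(B)\le q^{\mathrm L}(B)+o(1)$, uniformly over Borel sets $B$.

First take $B=\{\varrho>Mh\}$ with $M$ a large constant. Then some ball of radius $Mh$ centered at a mode has $\phi_\theta$-mass at least $1/(2I)$. Projection on the leading eigenvector of $\Sigma$ gives $\|\Sigma\|=O(\omega)$, and Chebyshev's inequality then gives $\varrho(\mu)=O(h)$. Next take $B=\{(x-\mu)^T\Sigma^{-1}(x-\mu)\le2d\}$. This set has $\phi_\theta$-mass at least $1/2$ and $q^{\mathrm L}$-mass at most $Ce^{-u(\theta)}$, so $u(\theta)$ is bounded above. The sequence is therefore localized.

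Group the components by nearest mode, and write $q_N=\sum_i\cT_iF_i$. Each group has exponentially small mass outside $U_i$, so $\|F_i-c_i\phi\|_1\to0$. The parameters of $F_i$ lie in a compact set. Each subsequential limit is thus a Gaussian mixture with weights at least $\pi_0$ that equals a multiple of $\phi$. By (F4), all its components equal $\phi$. This is \eqref{eq:comp}.
\end{proof}

\section{Proofs}

We treat the original and bootstrap fits together. Let $(Q_N,\nu)$ be either $(P_N,1)$ or $(P_N^*,2)$. In this section, $\hL(q)=Q_Nq+\omega\mathcal H_\cS(q)$, and $\hq$ is its maximizer, with components $\widehat\theta_k$. Probabilities refer to the joint law of the sample and the resample. Put
\[
W(\theta)=(Q_N-P)\phi_\theta/\omega .
\]

\subsection{Preliminaries: empirical process bounds}

For $\nu=1$, we have $\log\E e^{(Q_N-P)f}\le NP(e^g-1-g)$ with $g=f/N$. For $\nu=2$, apply this inequality to the resample and then to the sample, which gives the bound $NP(e^{e^g-1}-1-g)$. Therefore
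\begin{equation}\label{eq:mgf}
\log\E e^{(Q_N-P)f}\le\Bigl(\nu+C\frac{\|f\|_\infty}N\Bigr)\frac{Pf^2}{2N}\qquad\text{if }\|f\|_\infty\le N .
\end{equation}
In both cases, $\E\{(Q_N-P)f\}^2\le2Pf^2/N$.

\begin{lemma}[Uniform noise bound]\label{lem:crude}
Let $u_0\ge1$ and $\vartheta=\epsilon\sqrt{u_0e^{u_0}}$. If $\vartheta\le1$, then
\[
\E\sup_{u(\theta)\le u_0}\frac{|W(\theta)|}{1+R(\theta)}\le C\vartheta .
\]
\end{lemma}

\begin{proof}
For $M\ge1$, let $\mathcal F=\{\phi_\theta:u(\theta)\le u_0,\ R(\theta)\le M\}$, and write $\|\cdot\|_{\mathcal F}$ for the supremum over this class. Its members are bounded by $b=\omega^{-d/2}e^{u_0}$ and satisfy $Pf\le p^\star$, so $Pf^2\le bp^\star$. Since $\|x-\mu\|^2\ge\varrho(x)^2/2-M\omega$, the function $F=2b\,e^{-\varrho^2/(4M\omega)}$ is an envelope. It satisfies $PF^2\le Cb^2(M\omega)^{d/2}$.

Apply (F1) with $\sigma^2=bp^\star$. Then $\Lambda\le C(u_0+\log M)$, and
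\[
\E\|P_N-P\|_{\mathcal F}\le C(\sqrt z+z),\qquad z:=b\Lambda/N\le C\omega^2\vartheta^2(1+\log M).
\]
For the resample, apply (F1) conditionally with $Q=P_N$ and $\sigma^2=b(p^\star+\|P_N-P\|_{\mathcal F})$. The logarithmic factor is at most $\log(e+P_NF^2/(bp^\star))$, whose mean is at most $\Lambda$ by Jensen's inequality. The Cauchy--Schwarz inequality then gives
\[
\E\|P_N^*-P_N\|_{\mathcal F}\le C\sqrt{z\,(1+\sqrt z+z)}+Cz\le C(\sqrt z+z).
\]
In both cases, the supremum of $|W|$ over the class has mean at most $C\vartheta(1+\log M)$. Summing over $M=2^j$, $j\ge0$, with weights $2^{1-j}$ proves the lemma.
\end{proof}

\begin{lemma}[Local noise bound]\label{lem:local}
There are random variables $\Xi_N$ with $\E\Xi_N\le C$ such that, simultaneously for all $i$ and all smooth $F$ with $\|F\|_\sharp<\infty$,
\[
|(Q_N-P)\cT_iF|+\|(Q_N-P)\cT_i\nabla F\|\le\omega\epsilon\,\Xi_N\|F\|_\sharp .
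\]
\end{lemma}

\begin{proof}
Let $\chi(y)=e^{-\|y\|^2/8}$ and $\chi_z(y)=\chi(y)\mathbf 1\{y\ge z\}$, with the coordinatewise order. If $G$ is $F$ or one of its first derivatives, then
\[
G(y)=\int\partial_1\cdots\partial_d(G/\chi)(z)\,\chi_z(y)\,dz,\qquad
|\partial_1\cdots\partial_d(G/\chi)|\le C\|F\|_\sharp\,\chi .
\]
The inequality therefore holds with $\Xi_N=C(\omega\epsilon)^{-1}\sum_i\int\chi(z)\,|(Q_N-P)\cT_i\chi_z|\,dz$. Since $P(\cT_i\chi_z)^2\le Ch^{-d}$, we have $\E|(Q_N-P)\cT_i\chi_z|\le C(Nh^d)^{-1/2}=C\omega\epsilon$.
\end{proof}

\begin{lemma}[Number of exceedances]\label{lem:exceed}
Let $\widetilde Q_N$ be the empirical measure of $N$ draws from $Q$. Let $f_1,\dots,f_M$ have disjoint supports, with $0\le f_j\le Nb$ and $\Var_Q(f_j)\ge N\varsigma^2$. Suppose that $x\ge x_\gamma$ and $xb/\varsigma\le\eta_\gamma$, with the constants of (F2), and put $M'=Me^{-(1+\gamma)x^2/2}$. With probability at least $1-4/M'$, at least $M'/2$ indices satisfy $(\widetilde Q_N-Q)f_j>x\varsigma$.
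\end{lemma}

\begin{proof}
Let $Y$ be the number of such indices. By (F2), $\E Y\ge M'$. Condition on which support, if any, contains each draw. The events are then independent. The conditional probability of the $j$th event is a nondecreasing function of the number of draws in the $j$th support, because $f_j\ge0$. By (F3), the events have nonpositive pairwise covariances. Hence $\Var Y\le\E Y$, and Chebyshev's inequality concludes.
\end{proof}

\subsection{Preliminaries: linearization of the merged means}

Put $\psi_i(x)=(x-x_i^\star)\varphi_i(x)/\omega$, so that $\nabla\varphi_i=-H_i\psi_i$. The next lemma translates a whole group of components at once. This leaves the entropy almost unchanged, and it avoids any identifiability condition within the group.

\begin{lemma}[Linearization]\label{lem:lin}
If the maximizer $\hq$ satisfies \eqref{eq:comp}, then
\[
\widehat m_i-x_i^\star=(Q_N-P)\psi_i+\mathsf b_{i,N}+o_P(h\epsilon),\qquad\mathsf b_{i,N}=o_P(h).
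\]
If $p$ is $\mathcal C^3$ near $x_i^\star$, then $\mathsf b_{i,N}=\omega b_i+o_P(\omega)$.
\end{lemma}

\begin{proof}
We work on the event that the left side of \eqref{eq:comp} is below a small constant for all $i$. Small common translations of the components in $\mathcal C_i$ are admissible. The first-order condition for them is
\[
Q_N\nabla\hq_i=\omega\int_\cS(1+\log\hq)\,\nabla\hq_i .
\]
We compare this integral with $\int_{\R^d}(1+\log\hq_i)\nabla\hq_i=\int_{\R^d}\nabla(\hq_i\log\hq_i)=0$. On a ball of small fixed radius around $x_i^\star$, we have $\log(\hq/\hq_i)=O(e^{-c/\omega})$. Outside this ball, we use
\[
\|\nabla\hq_i(x)\|\le Ch^{-d-1}e^{-c\|x-x_i^\star\|^2/\omega},\qquad
|\log\hq(x)|+|\log\hq_i(x)|\le C(1+\|x\|^2)/\omega .
\]
It follows that
\begin{equation}\label{eq:foc}
P\nabla\hq_i+(Q_N-P)\nabla\hq_i=O(e^{-c/\omega}).
\end{equation}

By \eqref{eq:comp}, $\|\widehat F_i-\widehat c_i\phi\|_\sharp=o_P(1)$. Since $\nabla\cT_iF=h^{-1}H_i^{1/2}\cT_i\nabla F$, Lemma~\ref{lem:local} gives
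\[
(Q_N-P)\nabla\hq_i=-\widehat c_iH_i(Q_N-P)\psi_i+o_P(h\epsilon).
\]
Write $z=x-x_i^\star$ and $\Delta_i(x)=p(x)-p^\star+\frac12z^TH_iz$. Then $|\Delta_i(x)|\le C\|z\|^{\min(\beta,3)}$ on $\R^d$. Integrating the quadratic part of $p$ by parts gives
\[
P\nabla\hq_i=\widehat c_iH_i(\widehat m_i-x_i^\star)+\int\Delta_i\nabla\hq_i .
\]
Substitution in \eqref{eq:foc} proves the expansion, with
\[
\mathsf b_{i,N}=-\widehat c_i^{-1}H_i^{-1}\int\Delta_i\nabla\hq_i+O(e^{-c/\omega})=O_P(h^{\min(\beta,3)-1})=o_P(h).
\]

In the $\mathcal C^3$ case, $\Delta_i$ is $\frac16\nabla^3p(x_i^\star)[z,z,z]$ plus a remainder that is $o(\|z\|^3)$ at zero and $O(\|z\|^3)$ on $\R^d$. The remainder contributes $o_P(\omega)$ to the integral. Integrate the cubic term by parts, and use $\int zz^T\hq_i=\widehat c_i\omega H_i^{-1}+o_P(\omega)$. This gives $\mathsf b_{i,N}=\omega b_i+o_P(\omega)$.
\end{proof}

\begin{lemma}[Limit of the linear term]\label{lem:clt}
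If $Nh^d\to\infty$, then $(a_N(P_N-P)\psi_i)_{i\le I}$ converges in distribution to $\bigotimes_i\mathcal N(0,\Omega_i)$. The conditional law of $(a_N(P_N^*-P_N)\psi_i)_{i\le I}$ has the same limit, in probability.
\end{lemma}

\begin{proof}
In both cases the summands are bounded by $2a_N\|\psi_i\|_\infty/N\le C(Nh^d)^{-1/2}$, which tends to zero. A Gaussian integral and the continuity of $p$ at the modes give $h^{d+2}P\psi_i\psi_j^T\to\mathbf 1\{i=j\}\Omega_i$. Also, $P\psi_i=\int(p-p^\star)\psi_i=O(h)$. The entries of $h^{d+2}P_N\psi_i\psi_j^T$ have variance $O((Nh^d)^{-1})$, and $h^{d+2}\|P_N\psi_i\|^2\toP0$. The conditional covariances thus have the same limit in probability. The Lindeberg--Feller theorem gives both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Step~1 reduces the problem to single Gaussians. Steps~2 and~3 prove parts (i) and (ii) with threshold $\nu T_\star$, and Step~4 proves part (iii).

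\subsubsection*{Step 1: Reduction to single Gaussians}

Define $\Psi(\theta)=\{\hL(\phi_\theta)-p^\star\}/\omega-\frac d2\log(2\pi e\omega)$. A mixture satisfies $q\ge\pi_k\phi_{\theta_k}$ for each $k$, and therefore
\[
\mathcal H_\cS(q)\le\sum_k\pi_k\mathcal H_\cS(\phi_{\theta_k})+\log K .
\]
On the other hand, each admissible Gaussian is an admissible mixture with $K$ equal components. Hence $\sum_k\widehat\pi_k\{\sup\Psi-\Psi(\widehat\theta_k)\}\le\log K$, which gives
\begin{equation}\label{eq:near}
\min_k\Psi(\widehat\theta_k)\ge\sup_\theta\Psi(\theta)-\pi_0^{-1}\log K .
\end{equation}

With $D(\theta)=(p^\star-P\phi_\theta)/\omega$, we have
\[
\Psi(\theta)=W(\theta)-D(\theta)-u(\theta)+\int_{\cS^c}\phi_\theta\log\phi_\theta .
\]
We claim that $D\ge cR$. Let $X\sim\phi_\theta$ and $\rho^2=\omega R(\theta)$, which is bounded. If $\tr\Sigma\le\rho^2/9$, then $\varrho(\mu)\ge2\sqrt2\rho/3$, and $\|X-\mu\|\le2\rho/3$ with probability at least $3/4$. Otherwise, $X$ has variance at least $\rho^2/(9d)$ in some direction, so every ball of radius $c\rho$ has probability at most $1/(2I)$ for small $c$. In both cases $\Pr(\varrho(X)\ge c\rho)\ge1/2$, and (A1) proves the claim.

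Next, $\phi_\theta(\cS^c)\le\omega D(\theta)/p^\star$ and $\log\phi_\theta\le d\log(1/s)$. Since $\omega\log(1/s)\to0$, the integral over $\cS^c$ is at most $D(\theta)/2$. There is thus a constant $c_0>0$ such that
\begin{equation}\label{eq:upper}
\Psi(\theta)\le W(\theta)-c_0R(\theta)-u(\theta)\qquad\text{for all admissible }\theta .
\end{equation}
For a lower bound, use $p^\star-p(x)\le C\|x-x_1^\star\|^2$ on $\R^d$, together with $a\log a\ge-\sqrt a$. This gives
\begin{equation}\label{eq:lower}
\Psi(\theta)\ge W(\theta)-u(\theta)-C\qquad\text{if }\theta=(x,t^2\Id),\ \ \|x-x_1^\star\|\le h,\ \ s\le t\le h/\sqrt{2L}.
\end{equation}

\subsubsection*{Step 2: Concentration above the threshold}

Assume $\epsilon\to0$ and $\liminf T_N/T_\star>\nu$. Apply \eqref{eq:lower} with $x=x_1^\star$ and $t=h/\sqrt{2L}$, for which $W=O_P(\epsilon)$. With \eqref{eq:near}, this gives
\begin{equation}\label{eq:tight}
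\min_k\Psi(\widehat\theta_k)\ge-O_P(1).
\end{equation}
We first find a deterministic $u_0=u_{0,N}\ge1$ such that
\begin{equation}\label{eq:u0}
\Pr\bigl(\max_ku(\widehat\theta_k)\le u_0\bigr)\to1,\qquad\epsilon^2u_0e^{u_0}\to0 .
\end{equation}
By passing to subsequences, we may assume that $\ell_N$ is bounded or tends to infinity. If it is bounded, take $u_0=\ell_N$.

Suppose that $\ell_N\to\infty$, so that $T_N=A_N\ell_Ne^{-\ell_N}$. Choose $\eta,\delta\in(0,1)$ such that $(1-\eta)^{-d/2}\nu T_\star/T_N\le1-3\delta$ for large $N$. For $x\in\R^d$, put
\[
f_x=\frac2\omega\,\phi_{x,(1-\eta)s^2\Id},\qquad\xi(x)=(Q_N-P)f_x .
\]
Since $\int\phi^2=(4\pi)^{-d/2}$,
\[
\frac{\|f_x\|_\infty}N\le C\frac{\omega\ell_N}{T_N}\to0,\qquad
\frac{Pf_x^2}{2N}\le(1-\eta)^{-d/2}\frac{T_\star}{T_N}\,\ell_N .
\]
By \eqref{eq:mgf}, $\log\E e^{\xi(x)}\le(1-2\delta)\ell_N$ for all $x$. Let $\Pi=I^{-1}\sum_i\mathcal N(x_i^\star,\omega\Id/c_0)$. Fubini's theorem and Markov's inequality give
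\[
\log\int e^{\xi}\,d\Pi\le(1-2\delta)\ell_N+O_P(1).
\]

For admissible $\theta=(\mu,\Sigma)$, let $\Pi_\theta=\mathcal N(\mu,\Sigma-(1-\eta)s^2\Id)$. Gaussian convolution gives $2W(\theta)=\int\xi\,d\Pi_\theta$. The covariance of $\Pi_\theta$ lies between $\eta\Sigma$ and $\Sigma$. Comparing $\Pi_\theta$ with the nearest component of $\Pi$, we obtain
\[
\KL(\Pi_\theta\|\Pi)\le\tfrac12c_0R(\theta)+u(\theta)+C .
\]
The Donsker--Varadhan inequality $\int\xi\,d\Pi_\theta\le\KL(\Pi_\theta\|\Pi)+\log\int e^\xi d\Pi$ holds for all $\theta$ simultaneously. With \eqref{eq:upper}, it gives
\[
\Psi(\theta)\le\tfrac12\bigl\{(1-2\delta)\ell_N-u(\theta)\bigr\}+O_P(1),
\]
uniformly in $\theta$. Take $u_0=(1-\delta)\ell_N$. The first part of \eqref{eq:u0} follows from \eqref{eq:tight}. The second holds because $\epsilon^2u_0e^{u_0}\le\ell_N^2e^{-\delta\ell_N}/T_N$.

Now combine \eqref{eq:u0}, Lemma~\ref{lem:crude} and \eqref{eq:upper}. With probability tending to one, every component satisfies
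\[
\Psi(\widehat\theta_k)\le1-\tfrac12c_0R(\widehat\theta_k)-u(\widehat\theta_k).
\]
By \eqref{eq:tight} and \eqref{eq:amgm}, both $R(\widehat\theta_k)$ and $u(\widehat\theta_k)$ are $O_P(1)$. Thus $\hq$ is localized on events of probability arbitrarily close to one, and in particular $\hq(\cS)\toP1$. On these events, \eqref{eq:identity} and the optimality of $\hq$ give, for any admissible localized $q$,
\begin{equation}\label{eq:basic}
\KL(\hq^{\,\cS}\|g_\omega)\le\KL(q^\cS\|g_\omega)+\frac{(Q_N-P)(\hq-q)}\omega+O(e^{-c/\omega}).
\end{equation}
Take $q=q^{\mathrm L}$. The first term on the right tends to zero by Lemma~\ref{lem:comp}. The second is $o_P(1)$ by Lemma~\ref{lem:crude}, applied with a constant $u_0$. Hence $\KL(\hq^{\,\cS}\|g_\omega)\toP0$. Pinsker's inequality and Lemma~\ref{lem:ident} give \eqref{eq:comp}.

\subsubsection*{Step 3: Collapse below the threshold}

Assume $A_N\to\infty$, and fix $T_0$ with $\limsup T_N<T_0<\nu T_\star$. Since $T_N\ge A_N\ell_Ne^{-\ell_N}$, the intermediate value theorem gives $u_N\in[1,\ell_N]$ with $A_Nu_Ne^{-u_N}=T_0$. Then $u_N\to\infty$ and $\omega u_N\to0$. Put
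\[
t=he^{-u_N/d}\ge s,\qquad
\sigma^2=\frac{p^\star(4\pi)^{-d/2}}{N\omega^2t^d}=\frac{T_\star u_N}{2T_0}.
\]
Let $\rho$ be a large constant, and let $\eta=\int_{\|y\|>\rho}\phi^2\big/\int\phi^2$. Choose $M\asymp e^{u_N}$ points $x_j\in B(x_1^\star,h)$ such that the closed balls $B_j$ with centers $x_j$ and radius $\rho t$ are disjoint. Write $\omega^{-1}\phi_{x_j,t^2\Id}=f_j+f_j'$, where $f_j$ is the restriction to $B_j$. We have $p\to p^\star$ uniformly on $\bigcup_jB_j$, and $(Pf_j)^2\le P(B_j)Pf_j^2=o(Pf_j^2)$. Therefore, uniformly in $j$,
\[
\Var_P(f_j)=(1-\eta+o(1))N\sigma^2,\qquad P(f_j')^2\le\eta N\sigma^2,\qquad\|f_j+f_j'\|_\infty\le CN\omega u_N .
\]

The same variance estimate holds under $P_N$, uniformly in $j$ and in probability. Indeed, Bernstein's inequality bounds $\Pr(|P_Nf_j^2/Pf_j^2-1|>a)$ by $2e^{-c_aNt^d}$ for each $a>0$. A union bound applies because $Nt^d/u_N=T_0(\omega u_N)^{-2}\to\infty$. Moreover, $(P_Nf_j)^2\le P_N(B(x_1^\star,2h))P_Nf_j^2$, and the first factor tends to zero in probability.

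Choose $\delta>0$ small, and then $\rho$ large, so that
\begin{equation}\label{eq:choice}
(1-\delta)(1-2\eta)\,\nu T_\star/T_0\ge(1+2\delta)^2 .
\end{equation}
Apply Lemma~\ref{lem:exceed} to the sample, with
\[
\gamma=\delta,\qquad x^2=2(1-\delta)u_N/\nu,\qquad\varsigma^2=(1-2\eta)\sigma^2,\qquad b=C\omega u_N .
\]
Its conditions hold because $x\to\infty$ and $xb/\varsigma=O(\omega u_N)\to0$. If $\nu=2$, apply it a second time, conditionally on the sample, with $Q=P_N$ and with the indices retained by the first application. Each application retains at least a fraction $\frac12e^{-(1-\delta^2)u_N/\nu}$ of the indices. With probability tending to one, at least $ce^{\delta^2u_N}$ indices therefore remain after $\nu$ applications. By \eqref{eq:choice}, each of them satisfies
\[
(Q_N-P)f_j>\nu x\varsigma\ge(1+2\delta)u_N .
\]

To control the tails $f_j'$, apply \eqref{eq:mgf} to $-2f_j'/\delta$:
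\[
\Pr\bigl(\min_j(Q_N-P)f_j'<-\delta u_N\bigr)\le M\exp\bigl(-2u_N+C\eta u_N/\delta^2\bigr).
\]
Here $C$ does not depend on $\rho$. Enlarging $\rho$ so that $C\eta/\delta^2\le1/2$ makes the bound tend to zero. Hence $\max_jW(x_j,t^2\Id)\ge(1+\delta)u_N$ with probability tending to one. By \eqref{eq:lower} and \eqref{eq:near}, we then have $\min_k\Psi(\widehat\theta_k)\ge\delta u_N-C\to\infty$.

For each constant $u_0$, Lemma~\ref{lem:crude}, \eqref{eq:upper} and \eqref{eq:amgm} show that $\sup_{u(\theta)\le u_0}\Psi(\theta)\le C$ with probability tending to one. Consequently $\min_ku(\widehat\theta_k)\toP\infty$, which is the claim about determinants.

Finally, take around each component the ellipsoid with Mahalanobis radius $e^{u(\widehat\theta_k)/(2d)}$. The union of these ellipsoids has $\hq$-mass $1-o_P(1)$ and volume $o_P(\omega^{d/2})$. By (A2), $Z_\omega\ge c\,\omega^{d/2}e^{p^\star/\omega}$, so $g_\omega\le C\omega^{-d/2}$. Thus $\TV(\hq,g_\omega)\toP1$.

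\subsubsection*{Step 4: Necessity of $A_N\to\infty$}

Here $\nu=1$. Suppose that $\TV(\hq,g_\omega)\toP0$ and that $A_N$ is bounded along a subsequence, to which we restrict. Lemma~\ref{lem:ident} gives \eqref{eq:comp}, so $\widehat m_1-x_1^\star=o_P(h)$. Since $\epsilon$ is bounded below, Lemma~\ref{lem:lin} gives $a_N(P_N-P)\psi_1\toP0$. If $Nh^d\to\infty$ along a further subsequence, this contradicts Lemma~\ref{lem:clt}.

It remains to consider the case where $Nh^d$ is bounded. By \eqref{eq:comp}, with probability tending to one, $\hq\le G:=Ch^{-d}e^{-c\varrho^2/\omega}$. For each constant $M$, the event that no observation satisfies $\varrho(X_n)\le Mh$ has probability at least $(1-CM^dh^d)^N$, which is bounded below. Given this event, $P_NG$ has mean at most $p^\star/8$ if $M$ is large. Also $\mathcal H_\cS\le|\cS|/e$. By Markov's inequality, $\hL(\hq)\le p^\star/4+o(1)$ with probability bounded below.

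On the other hand, a Gaussian centered at $x_1^\star$ with a small fixed covariance is admissible for large $N$. By the law of large numbers, its objective exceeds $p^\star/2$ with probability tending to one. This contradicts the optimality of $\hq$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The divergence controls an $L^1$ distance, while the noise and the peaks depend on the norm $\|\cdot\|_\sharp$. We first compare these two norms for coalescing mixtures, and then apply \eqref{eq:basic}.

\subsubsection*{Step 1: Comparison of norms}

Consider nonempty sums $F=\sum_k\pi_k\phi_{m_k,\Id+V_k}$ with at most $K$ terms and weights in $[\pi_0,1]$. Define their spread by $\delta(F)=\max_k(\|m_k\|+\|V_k\|^{1/2})$.

\begin{lemma}[Norm comparison]\label{lem:norm}
There is $\delta_0>0$ such that, for every integer $J\ge1$ and all such sums $F,F'$ with spreads at most $\delta_0$,
\[
\|F-F'\|_\sharp\le C_J\bigl\{\|F-F'\|_1+\delta(F')^J\bigr\}.
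\]
\end{lemma}

\begin{proof}
Write $\delta=\delta(F)$, $\delta'=\delta(F')$ and $\mathsf M_\alpha(F)=\sum_k\pi_k\mathsf M_\alpha(m_k,V_k)$. Consider the compact set of parameters with spread one, where the $V_k$ are any symmetric matrices. On this set the functions $\mathsf M_\alpha(F)$, $\alpha\ne0$, have no common zero. Indeed, at a common zero the function $\sum_k\pi_k\exp(m_k^T\xi+\xi^TV_k\xi/2)$ would be constant. Multiplying it by $e^{\|\xi\|^2}$ and comparing moment generating functions shows that $\sum_k\pi_k\phi_{m_k,2\Id+V_k}$ would be a multiple of $\phi_{0,2\Id}$. By (F4), all $(m_k,V_k)$ would vanish, which is impossible with spread one.

By compactness, finitely many of these functions already have no common zero. Homogeneity then gives an integer $r_1\ge1$ such that
\begin{equation}\label{eq:loj}
\max_{1\le|\alpha|\le r_1}|\mathsf M_\alpha(F)|\ge c\,\delta^{r_1}\qquad\text{whenever }\delta\le1 .
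\end{equation}

By Lemma~\ref{lem:hermite}, $F$ differs from $\phi\sum_{|\alpha|\le r}\mathsf M_\alpha(F)\He_\alpha/\alpha!$ by at most $C_r\delta^{r+1}$ in $\|\cdot\|_\sharp$, and hence also in $L^1$. The same holds for $F'$. All norms are equivalent on the span of the functions $\phi\He_\alpha$, $|\alpha|\le r$. Therefore
\begin{equation}\label{eq:equiv}
\|F-F'\|_\sharp+\max_{|\alpha|\le r}|\mathsf M_\alpha(F)-\mathsf M_\alpha(F')|
\le C_r\bigl\{\|F-F'\|_1+\delta^{r+1}+(\delta')^{r+1}\bigr\}.
\end{equation}
Take $r=r_1$, and note that $|\mathsf M_\alpha(F')|\le C\delta'$ for $1\le|\alpha|\le r_1$. With \eqref{eq:loj}, this gives
\[
\delta^{r_1}\le C\bigl\{\|F-F'\|_1+\delta'+\delta^{r_1+1}\bigr\}.
\]
For small $\delta_0$, the last term can be absorbed into the left side. Raising to the power $J$ and using $\|F-F'\|_1\le2K$ gives $\delta^{Jr_1}\le C_J\{\|F-F'\|_1+(\delta')^J\}$. Now apply \eqref{eq:equiv} with $r=Jr_1-1$.
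\end{proof}

\subsubsection*{Step 2: Rate for the divergence}

Write $\mathcal K=\KL(\hq^{\,\cS}\|g_\omega)$, and let $q^\circ$ be the competitor of Lemma~\ref{lem:comp}. By \eqref{eq:comp}, we may work on the event that all groups are nonempty and $\delta(\widehat F_i)\le\delta_0$. The $i$th groups of $\hq$ and $q^\circ$ then have exponentially small mass outside $U_i$. Pinsker's inequality and Lemma~\ref{lem:comp}(c) give
\[
\sum_i\|\widehat F_i-F_i^\circ\|_1\le\|\hq^{\,\cS}-(q^\circ)^\cS\|_1+Ce^{-c/\omega}\le\sqrt{2\mathcal K}+Ch^{\beta-2}.
\]
Apply Lemma~\ref{lem:norm} with $J\ge4(\beta-2)$, using Lemma~\ref{lem:comp}(a):
\begin{equation}\label{eq:sharp}
\sum_i\|\widehat F_i-F_i^\circ\|_\sharp\le C\bigl(\sqrt{\mathcal K}+h^{\beta-2}\bigr).
\end{equation}
Inequality \eqref{eq:basic} with $q=q^\circ$, together with Lemma~\ref{lem:local}, now yields
\[
\mathcal K\le Ch^{2(\beta-2)}+C\epsilon\,\Xi_N\bigl(\sqrt{\mathcal K}+h^{\beta-2}\bigr).
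\]
Solving this quadratic inequality gives $\sqrt{\mathcal K}\le C(h^{\beta-2}+\epsilon\,\Xi_N)=O_P(r_N)$.

\subsubsection*{Step 3: Peaks and curvatures}

By \eqref{eq:sharp} and Lemma~\ref{lem:comp}(b),
\[
\nabla\log\widehat F_i(0)=O_P(r_N),\qquad\nabla^2\log\widehat F_i(0)=-\Id+O_P(r_N).
\]
We also have $\|\widehat F_i-c_i\phi\|_\sharp\toP0$. With probability tending to one, every maximizer of $\widehat F_i$ therefore lies in the open unit ball. On this ball, $\nabla^2\log\widehat F_i\preceq-\Id/2$ and the third derivatives of $\log\widehat F_i$ are bounded. Hence the maximizer $\widehat y_i$ is unique, and
\[
\|\widehat y_i\|\le2\|\nabla\log\widehat F_i(0)\|=O_P(r_N),\qquad
\nabla^2\log\widehat F_i(\widehat y_i)=-\Id+O_P(r_N).
\]
The stated bounds follow from $\widehat x_i=x_i^\star+hH_i^{-1/2}\widehat y_i$ and $\widehat H_i=-H_i^{1/2}\nabla^2\log\widehat F_i(\widehat y_i)H_i^{1/2}$.

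If $\omega\asymp s^2\asymp N^{-2/(2\beta+d)}$, then $T_N\asymp A_N\asymp N^{2(\beta-2)/(2\beta+d)}\to\infty$ and $r_N\asymp N^{-(\beta-2)/(2\beta+d)}$. The present proof, Steps~1 and~2 of the proof of Theorem~\ref{thm:main}, and the lemmas they use involve $p$ only through the constants of Assumption~\ref{as:p}. They therefore apply along any sequence of densities in $\mathcal P_\beta$, which proves uniformity. \qed

\subsection{Proofs for Section~\ref{sec:boot}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Theorem~\ref{thm:main}(i) gives \eqref{eq:comp}. Lemma~\ref{lem:lin} then gives the expansion, with $\zeta_{i,N}=a_N(P_N-P)\psi_i$. Since $Nh^d=A_N/\omega^2\to\infty$, Lemma~\ref{lem:clt} gives the limit law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Part (i) is the case $\nu=2$ of Steps~2 and~3 in the proof of Theorem~\ref{thm:main}.

Under the conditions of part (ii), both fits satisfy \eqref{eq:comp}. With probability tending to one, merging and matching therefore pair the groups that belong to the same mode. Apply Lemma~\ref{lem:lin} to both fits and subtract. The terms $\omega b_i$ cancel. Since $a_N\omega=(N\omega^{3+d/2})^{1/2}=O(1)$, we obtain
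\[
a_N(\widehat m_i^*-\widehat m_i)=a_N(P_N^*-P_N)\psi_i+o_P(1).
\]
By Markov's inequality, the conditional probability that the remainder exceeds a fixed positive level tends to zero in probability. Lemma~\ref{lem:clt} now proves part (ii).

If $a_N\omega\to0$, Theorem~\ref{thm:clt} shows that $a_N(\widehat m_i-x_i^\star)$ converges in distribution to $\mathcal N(0,\Omega_i)$. The norm of this limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. By part (ii), $a_N\widehat\rho_{i,\alpha}$ converges in probability to its $(1-\alpha)$-quantile. Slutsky's lemma gives part (iii).
\end{proof}

\end{document}
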